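# Steering the multi-objective proximal DC method by its decomposition under a strongly convex joint objective, with application to group dynamic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximal method of Bento et al. [Comput. Optim. Appl., 75 (2020), pp. 263–290] for a vector DC function $F=G-H$ linearizes $H$ and forbids any step that worsens an objective. We ask how much of its behavior is decided by $F$ and how much by the splitting. Assume that $F$ is smooth and that the weighted (joint) objective is strongly convex, possibly after an increasing change of scale. The individual objectives may be non-convex. Take any smooth vector field along which all objectives strictly decrease. We prove that adding one convex function to both DC components of a single positively weighted objective makes the iterates follow the orbits of this field, to any given accuracy on a given compact set. The same function works for all starting points in the set, and for all quasi distances and proximal parameters with given upper bounds. If the orbits end at Pareto optimal points, the final payoffs are approximated as well. The hypothesis is close to necessary. If the joint objective is coercive with a single, nondegenerate critical point, one non-convex sublevel set makes the conclusion fail for a group of identical agents.

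**Keywords** Multi-objective programming · proximal point method · DC decomposition · Bregman distance · group dynamics

## 1 Introduction

This paper concerns the proximal point method proposed by Bento, Bitar, Cruz Neto, Soubeyran and Souza [2] for a vector function $F=G-H$ whose components are differences of convex functions (DC functions). Each iteration minimizes a regularized weighted sum, with $H$ linearized, over the points that are no worse than the current one in any objective. This improving constraint goes back to Bonnel et al. [5] in the convex case and to Bento et al. [3] in the locally Lipschitz case. For other multi-objective DC methods, see Ji et al. [11] and Tuyen et al. [16]. It is proved in [2] that cluster points are Pareto critical. Such points usually form a continuum, so this leaves open which one is selected.

A DC decomposition is never unique, and in scalar optimization its choice is known to matter. Faust et al. [9] analyze the DC algorithm as a Bregman proximal method. Niu [14] shows that a damped version tends to the gradient flow in the metric $\nabla^2g$, and that different decompositions give different flows. For mirror descent on underdetermined linear models, Gunasekar et al. [10] describe how the potential selects the minimizer. Convex functions have also been built to fit one trajectory. Bolte and Pauwels [4] construct a Legendre function with a non-convergent mirror descent sequence, and Durand-Cartagena and Lemenant [8] realize suitable self-contracted curves as gradient curves of convex functions. We know of no earlier result describing which flows can be obtained when the objectives are fixed and only the decomposition varies.

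Our aim is to answer this question for the method of [2]. We take $F$ smooth and assume that the joint objective $f=\langle F,z\rangle$ is strongly convex after an increasing change of scale. Theorem 1 shows that every smooth flow which strictly improves all objectives is then approximated, on compact sets and from all starting points at once, by changing the decomposition of one positively weighted objective. Theorem 2 passes to the final payoffs when the flow converges to Pareto optimal points. Theorem 3 shows that, for coercive $f$ with a single nondegenerate critical point, convexity of the sublevel sets cannot be dropped.

The difficulty is that one convex scalar function must control a whole vector field, whichever improving constraints happen to be active. We use
$$\phi=M\exp\Big(\omega^3p+\sum_{j=1}^{n-1}\cos(\omega u_j)\Big),$$
where $p$ is the rescaled joint objective, the $u_j$ are first integrals of the flow, and $\omega$ and $M$ are large. The first term makes $\phi$ convex, and the ripples hold the iterates near the orbits. Both ingredients have precedents. Convexification by a steep increasing function is classical (see Kannai [12]), and pinning by a rapidly oscillating potential is the "wiggly energy" effect of Abeyaratne et al. [1]. Here the ripples are placed in the Bregman potential and the objectives are left untouched.

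The question is motivated by the group of producers in [2], for whom $G$ and $H$ record revenues and costs. Adding the same term to both leaves every profit unchanged, yet it can decide how the gains of the group are divided. This recalls the neutrality theorems of Champsaur [6] and Cornet [7], in which a planner selects a Pareto optimum by choosing the shares of the surplus. In our setting the procedure and its weights are fixed, and the choice is made by one member.

Sections 2 and 3 fix the notation and the hypotheses. Section 4 recalls the algorithm and computes the direction of its small steps. The main theorems are proved in Section 5. Section 6 applies them to the "group dynamic" problem, and Section 7 gives two examples.

## 2 Quasi distances and Bregman distances

Throughout, $n\ge2$ and smooth means $C^\infty$. A quasi distance is a map $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies the triangle inequality, and for which $q(x,y)=q(y,x)=0$ exactly when $x=y$. We fix $\beta>0$ and, as in [2], use only quasi distances with the following property.

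**Condition 1:** For some $\alpha>0$, we have $\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|$ for all $x,y$.

By the triangle inequality, $q(x,\cdot)$ is then $\beta$-Lipschitz. The Bregman distance of a differentiable convex function $h$ is
$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle\ge0.$$
We will need the following form of cyclic monotonicity; see Rockafellar [15].

**Lemma 1** *Let $h$ be convex and differentiable, let $x^i,\dots,x^k\in\mathbb R^n$, and put $b_l=\nabla h(x^l)-\nabla h(x^{l-1})$. Then*
$$\sum_{l=i+1}^k\langle b_l,x^k-x^{l-1}\rangle\ge0,\qquad \sum_{l=i+1}^k\langle b_l,x^l-x^i\rangle\ge0.$$

*Proof* Convexity gives
$$\langle\nabla h(x^i),x^k-x^i\rangle\le h(x^k)-h(x^i)\le\sum_{l=i+1}^k\langle\nabla h(x^l),x^l-x^{l-1}\rangle.$$
Summation by parts yields the first inequality. The second is the first applied to the reversed sequence. □

## 3 Multi-objective optimization

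We write $\preceq$ and $\prec$ for the componentwise weak and strict orders on $\mathbb R^m$. Between symmetric matrices, $\succeq$ denotes the semidefinite order. Let $\mathcal D\subset\mathbb R^n$ be closed and convex, and let $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ be smooth, with Jacobian $JF$. For $x\in\mathcal D$, set
$$\Omega(x)=\{y\in\mathcal D: F(y)\preceq F(x)\},\qquad C(x)=\{d\in\mathbb R^n: JF(x)d\preceq0\}.$$
The point $x$ is *Pareto optimal* if $F$ is constant on $\Omega(x)$. It is *Pareto critical* if no $y\in\mathcal D$ satisfies $JF(x)(y-x)\prec0$.

An *improving field* is a smooth vector field $X$, defined on an open subset $\mathcal O$ of $\mathbb R^n$ contained in $\mathcal D$, such that $JF(x)X(x)\prec0$ on $\mathcal O$. In particular, $\mathcal O$ contains no Pareto critical point.

Fix weights $z\in\mathbb R^m_+\setminus\{0\}$ and call $f=\langle F,z\rangle$ the *joint objective*. Our positive results use the following hypothesis.

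**Condition 2:** There is a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi'>0$ such that $p=\chi\circ f$ satisfies $\nabla^2p\succeq I$ on $\mathbb R^n$.

*Remark 1* Condition 2 holds if $f$ is strongly convex. It makes the sets $\Omega(x)$ compact, but neither these sets nor the $f_i$ need be convex.

Suppose that $f$ is coercive with a single, nondegenerate critical point. Then Condition 2 says exactly that the regular level sets are positively curved, that is, $\nabla^2f$ is positive definite on $\nabla f^\perp$. Indeed,
$$\nabla^2p=\chi'\big(\nabla^2f+(\chi''/\chi')\nabla f\nabla f^\top\big).$$
This gives necessity. Conversely, under positive curvature the bracket is positive definite on any given sublevel set once $\chi''/\chi'$ is large, so it suffices to let $\chi'$ grow fast enough.

## 4 The algorithm

A *decomposition* is a pair $G,H:\mathbb R^n\to\mathbb R^m$ with convex components $g_i,h_i$, such that $F=G-H$ and $H$ is $C^1$. Put $g=\langle G,z\rangle$ and $h=\langle H,z\rangle$. The parameters $\lambda_k$ and $\varepsilon^k$ of [2] enter the method only through $c_k=\lambda_k\langle\varepsilon^k,z\rangle$. We fix $\bar c$ and assume that $0<c_k\le\bar c$.

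**ALGORITHM 1** ([2])

**Initialization:** Take $x^0\in\mathcal D$.

**Stopping rule:** If $x^k$ is Pareto critical, the sequence stays at $x^k$.

**Iterative step:** Otherwise, choose
$$x^{k+1}\in\arg\min\Big\{f(y)+D_h(y,x^k)+\frac{c_k}2q^2(x^k,y)\ :\ y\in\Omega(x^k)\Big\}.\tag{1}$$

The objective in (1) differs from the one in [2, (10)] by a constant. By convexity of $g$,
$$f(y)+D_h(y,x)\ge f(x)+\langle\nabla f(x),y-x\rangle,\tag{2}$$
so this objective is coercive and minimizers exist. The words *step* and *run* will cover all choices of $q$ satisfying Condition 1, all $c_k\in(0,\bar c]$, and all choices of minimizers.

Let $z_i>0$ and let $\phi$ be smooth and convex. The *rebooking by $\phi$* replaces $(g_i,h_i)$ with $(g_i+\phi/z_i,\ h_i+\phi/z_i)$. It changes neither $F$ nor the sets $\Omega(x)$. It adds $D_\phi(y,x^k)$ to the objective in (1), whichever index $i$ is used.

The next result gives the direction of the steps after a large rebooking.

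**Proposition 1** *Let $\psi$ be smooth with $\nabla^2\psi\succeq\mu I$ for some $\mu>0$. Let $\mathcal L\subset\operatorname{int}\mathcal D$ be a compact set without Pareto critical points. For $x\in\mathcal L$, let $d(x)$ be the minimizer over $C(x)$ of*
$$P_x(d)=\langle\nabla f(x),d\rangle+\tfrac12\langle\nabla^2\psi(x)d,d\rangle.$$
*Then $\langle\nabla f(x),d(x)\rangle<0$, and the following hold:*

i) *after the rebooking by $M\psi$, every step $x\mapsto x^+$ satisfies $\|x^+-x\|\le2\|\nabla f(x)\|/(\mu M)$;*

ii) *if $M_j\to\infty$, $x_j\to x$ in $\mathcal L$, and $x_j\mapsto x_j^+$ is a step after the rebooking by $M_j\psi$, then $M_j(x_j^+-x_j)\to d(x)$.*

*Proof* Since $x$ is not Pareto critical, the vectors $e$ with $JF(x)e\prec0$ form a non-empty dense subset of $C(x)$. A small multiple of such a vector makes $P_x$ negative. Hence $P_x(d(x))<0$, and so $\langle\nabla f(x),d(x)\rangle<0$.

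Comparing $x^+$ with the feasible point $x$ and using (2), we get
$$\langle\nabla f(x),x^+-x\rangle+\tfrac12\mu M\|x^+-x\|^2\le0.$$
This proves i).

For ii), let $\Theta_j$ be the function minimized by $x_j^+$. Whenever $e_j\to e$,
$$M_j\big[\Theta_j(x_j+e_j/M_j)-f(x_j)\big]\to P_x(e).$$
Indeed, the term with $D_h$ tends to zero because $\nabla h$ is continuous, and the term with $q^2$ is at most $\bar c\beta^2\|e_j\|^2/(2M_j)$.

By i), the vectors $M_j(x_j^+-x_j)$ are bounded. Let $d$ be a cluster point. From $F(x_j^+)\preceq F(x_j)$ we get $d\in C(x)$. If $JF(x)e\prec0$, then $x_j+e/M_j\in\Omega(x_j)$ for large $j$, and therefore $P_x(d)\le P_x(e)$. By density, $d=d(x)$. □

**Corollary 1** *In the setting of Proposition 1, let $W$ be smooth with $\langle\nabla W(x),d(x)\rangle>0$ on $\mathcal L$. Then there are $\kappa,M_0>0$ such that, after the rebooking by $M\psi$ with $M\ge M_0$, every step from a point $x\in\mathcal L$ satisfies $W(x^+)\ge W(x)+\kappa/M$.*

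*Proof* Otherwise there are $M_j\to\infty$ and steps from points $x_j\to x\in\mathcal L$ with $M_j(W(x_j^+)-W(x_j))<1/j$. Proposition 1 ii) then gives $\langle\nabla W(x),d(x)\rangle\le0$, a contradiction. □

## 5 Convergence analysis

Let $\gamma:[T_0,T_1]\to\mathcal D$ be an arc of an orbit of an improving field, so that $f$ strictly decreases along it. We say that a run *$\delta$-follows* $\gamma$ if:

- $x^0=\gamma(T_0)$;
- there is a first index $N$ with $f(x^N)<f(\gamma(T_1))$;
- for every $k<N$, with $t_k$ defined by $f(\gamma(t_k))=f(x^k)$,
$$\|x^{k+1}-x^k\|\le\delta\quad\text{and}\quad\|x^k-\gamma(t_k)\|\le\delta.$$

### 5.1 Approximation of improving flows

In this subsection Condition 2 holds, and $o$ is the minimizer of $p$. Let $X$ be an improving field on $\mathcal O$ and let $\mathcal L\subset\mathcal O$ be compact.

We first label the orbits. Rescaling $X$ does not change them, so we may assume that $\langle\nabla p,X\rangle=-1$. Blending $X$ with $-\nabla p/\|\nabla p\|^2$ by a cutoff gives a smooth field $\widetilde X$ on $\mathbb R^n\setminus\{o\}$ that equals $X$ near $\mathcal L$ and satisfies $\langle\nabla p,\widetilde X\rangle=-1$. Since $p$ is coercive, each orbit of $\widetilde X$ meets each level above $p(o)$ exactly once.

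Let $\Pi(x)\in\mathbb S^{n-1}$ be the direction, seen from $o$, of the point where the orbit of $x$ meets the convex hypersurface $\{p=p(o)+1\}$. Then
$$(p,\Pi):\mathbb R^n\setminus\{o\}\to(p(o),\infty)\times\mathbb S^{n-1}\tag{3}$$
is a diffeomorphism, and $\Pi$ is constant on the orbits of $\widetilde X$. The main step is to make $\Pi$ almost constant along the algorithm.

**Proposition 2** *For every $r\in(0,1)$ there is a smooth, positive, strongly convex function $\psi$, independent of the decomposition, with the following property. For each decomposition and all sufficiently large $M$, after the rebooking by $M\psi$, any consecutive iterates $x^i,\dots,x^k\in\mathcal L$ of any run satisfy*
$$\|\Pi(x^k)-\Pi(x^i)\|\le6r.$$

*Proof* *Step 1: coordinates.* Fix a pole $\mathbf s\in\mathbb S^{n-1}$ and put
$$\mathcal L'=\{x\in\mathcal L:\|\Pi(x)-\mathbf s\|\ge r\}.$$
Choose a smooth, compactly supported map $u:\mathbb R^n\to\mathbb R^{n-1}$ which, near $\mathcal L'$, equals $\Pi$ followed by the stereographic projection from $\mathbf s$. Near $\mathcal L'$, the functions $p,u_1,\dots,u_{n-1}$ are coordinates. With $E_j=\partial/\partial u_j$, we have on $\mathcal L'$
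$$\langle\nabla u_l,X\rangle=0,\qquad\langle\nabla p,E_j\rangle=0,\qquad\langle\nabla u_l,E_j\rangle=\delta_{lj}.$$
Since $JF(x)X(x)\prec0$ on the compact set $\mathcal L'$, there is $\rho>0$ such that
$$X(x)\pm\rho E_j(x)\in C(x)\quad\text{for all }x\in\mathcal L'\text{ and all }j.\tag{4}$$
Fix also $\Lambda>0$ with $\|\nabla u_j\|\le\Lambda$ for all $j$.

*Step 2: the potential.* For $\omega\ge1$, define
$$w=\sum_{j=1}^{n-1}\cos(\omega u_j),\qquad\psi=\exp(\omega^3p+w),\qquad B=\nabla^2p+\omega^{-3}\nabla^2w.$$
Uniformly on $\mathbb R^n$, we have $\nabla w=O(\omega)$ and $\nabla^2w=O(\omega^2)$. Hence $B\succeq\frac12I$ for large $\omega$. Moreover,
$$\langle\nabla^2\psi\,e,e\rangle=\psi\Big[\big(\omega^3\langle\nabla p,e\rangle+\langle\nabla w,e\rangle\big)^2+\omega^3\langle Be,e\rangle\Big].$$
As $\inf\psi>0$, the function $\psi$ is strongly convex. When $\langle\nabla p,e\rangle=-1$, the last formula becomes
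$$\frac{\langle\nabla^2\psi\,e,e\rangle}{\omega^3\psi}=\omega^3-2\langle\nabla w,e\rangle+\omega^{-3}\langle\nabla w,e\rangle^2+\langle Be,e\rangle.\tag{5}$$

*Step 3: the direction of the steps.* Fix $x\in\mathcal L'$. Let $v$ be the positive multiple of $d(x)$ with $\langle\nabla p,v\rangle=-1$. Consider the vectors $e\in C(x)$ with $\langle\nabla p,e\rangle=-1$. They all give the same negative value of $\langle\nabla f,e\rangle$, and
$$\min_{t\ge0}P_x(te)=-\frac{\langle\nabla f,e\rangle^2}{2\langle\nabla^2\psi\,e,e\rangle}.$$
Therefore $v$ minimizes (5) among these vectors.

For a given $j$, compare $v$ with the vector $e=X\pm\rho E_j$ from (4), choosing the sign so that $\langle\nabla w,e\rangle=\rho\omega|\sin(\omega u_j)|$. For this $e$, the last two terms of (5) add up to at most $2A$, where $A>0$ is independent of $x$, $j$ and $\omega$. For $v$, they add up to at least $\frac12\|v\|^2$. Thus
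$$\langle\nabla w,v\rangle+A\ \ge\ \rho\omega|\sin(\omega u_j)|+\tfrac14\|v\|^2\ \ge\ \sqrt{\rho\omega}\,\sin^2(\omega u_j)\,\|v\|.\tag{6}$$
The second inequality uses the arithmetic–geometric mean inequality and $|\sin|^{1/2}\ge\sin^2$.

*Step 4: Lyapunov functions.* Put
$$\Xi(s)=\int_0^s\sin^2(\omega t)\,dt=\frac s2-\frac{\sin(2\omega s)}{4\omega},\qquad W_j^\pm=w-(A+1)p\pm\frac{\sqrt{\rho\omega}}\Lambda\,\Xi\circ u_j.$$
By (6), $\langle\nabla W_j^\pm,v\rangle\ge1$ on $\mathcal L'$. By Corollary 1, for large $M$ all the functions $W_j^\pm$ increase at every step taken from $\mathcal L'$. So, if $x^i,\dots,x^k\in\mathcal L'$, then
$$\frac{\sqrt{\rho\omega}}\Lambda\big|\Xi(u_j(x^k))-\Xi(u_j(x^i))\big|\le2(n-1)+(A+1)\Big(\max_{\mathcal L}p-\min_{\mathcal L}p\Big)=:A'.$$
Since $|s-2\Xi(s)|\le1/(2\omega)$, it follows that
$$|u_j(x^k)-u_j(x^i)|\le\frac{2\Lambda A'}{\sqrt{\rho\omega}}+\frac1\omega.$$
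The constants $\Lambda$, $A'$ and $\rho$ depend neither on $\omega$ nor on the decomposition, and the inverse stereographic projection is Lipschitz. We can therefore fix $\omega$ so that, for all large $M$,
$$\|\Pi(x^k)-\Pi(x^i)\|\le r\quad\text{whenever }x^i,\dots,x^k\in\mathcal L'.\tag{7}$$

*Step 5: the pole.* By Proposition 1 i), for large $M$ a step between two points of $\mathcal L$ changes $\Pi$ by at most $r$. Let $x^i,\dots,x^k\in\mathcal L$. If all these points lie in $\mathcal L'$, we use (7). Otherwise, each of them either lies outside $\mathcal L'$, or belongs to a block of consecutive iterates in $\mathcal L'$ adjacent to one outside $\mathcal L'$. In both cases its image under $\Pi$ is within $3r$ of $\mathbf s$, and the claim follows. □

**Theorem 1** *Assume Condition 2. Let $X$ be an improving field on $\mathcal O$, let $\mathcal K\subset\mathcal O$ be compact, and let $\delta>0$. There is a smooth, positive, convex function $\psi$ with the following property. For each decomposition of $F$ there is $M_0$ such that, after the rebooking by $M\psi$ with $M\ge M_0$, every orbit arc of $X$ contained in $\mathcal K$ is $\delta$-followed by every run starting at its initial point.*

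*Proof* Decreasing $\delta$, we may assume that $\mathcal L=\{x:\operatorname{dist}(x,\mathcal K)\le2\delta\}$ is contained in $\mathcal O$. The inverse of (3) is uniformly continuous on $p(\mathcal K)\times\mathbb S^{n-1}$. Hence there is $r\in(0,1)$ such that
$$y\in\mathcal K,\quad p(x)=p(y),\quad\|\Pi(x)-\Pi(y)\|\le6r\quad\Longrightarrow\quad\|x-y\|\le\delta.\tag{8}$$
Take $\psi$ from Proposition 2. For large $M$, the conclusion of that proposition holds, and steps from $\mathcal L$ have length at most $\delta$. By Corollary 1 with $W=-f$, these steps also decrease $f$ by at least $\kappa/M$.

Let $\gamma:[T_0,T_1]\to\mathcal K$ be an orbit arc and let $x^0=\gamma(T_0)$. We show by induction that $\|x^k-\gamma(t_k)\|\le\delta$ as long as $f(x^k)\ge f(\gamma(T_1))$. This is clear for $k=0$. If it holds for all smaller indices, then $x^0,\dots,x^k\in\mathcal L$. Proposition 2 gives
$$\|\Pi(x^k)-\Pi(\gamma(t_k))\|=\|\Pi(x^k)-\Pi(x^0)\|\le6r,$$
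and (8) completes the induction. The step from each of these iterates decreases $f$ by at least $\kappa/M$, so the index $N$ exists. □

The values $F(x^k)$ are monotone and $\Omega(x^0)$ is compact, so they converge along every run. Their limit can be prescribed too.

**Theorem 2** *Assume Condition 2. Let $X$ be an improving field on $\mathcal O$ and let $\mathcal K\subset\mathcal O$ be compact. Suppose that the orbit $\gamma_x$ of each $x\in\mathcal K$ exists for all $t\ge0$ and converges to a Pareto optimal point $S(x)$. Then, for every decomposition and every $\epsilon>0$, there is a rebooking after which every run with $x^0\in\mathcal K$ satisfies*
$$\big\|\lim_kF(x^k)-F(S(x^0))\big\|<\epsilon.$$

*Proof* The set-valued map $\Omega$ is locally bounded and has a closed graph. Hence $\Delta(y)=\operatorname{diam}F(\Omega(y))$ is upper semicontinuous on $\mathcal D$. It vanishes at Pareto optimal points and does not increase along orbits. So each $\gamma_x$ enters the relatively open set $\{\Delta<\epsilon\}$ and stays there. By compactness, there is $T$ such that $\Delta(\gamma_x(T))<\epsilon$ for all $x\in\mathcal K$.

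Apply Theorem 1 to the compact set $\{\gamma_x(t):x\in\mathcal K,\ 0\le t\le T+2\}$. On each of the intervals $[T,T+1]$ and $[T+1,T+2]$, every $f_i$ decreases along $\gamma_x$ by at least a positive amount independent of $x$. So for small $\delta$, a run that $\delta$-follows $\gamma_{x^0}|_{[0,T+2]}$ has $t_{N-1}\ge T+1$, and consequently $F(x^{N-1})\preceq F(\gamma_{x^0}(T))$. All later iterates lie in $\Omega(\gamma_{x^0}(T))$, and so does $S(x^0)$. The result follows from the choice of $T$. □

### 5.2 Convex sublevel sets are necessary

For the functions in the next theorem, Condition 2 means that the regular level sets are positively curved (Remark 1). Without convexity, even a single orbit may be impossible to follow.

**Theorem 3** *Let $\mathcal D=\mathbb R^n$, and let $f$ be smooth and coercive with a single critical point $o$, which is nondegenerate. Let $f_i=f/\|z\|_1$ for all $i$. If some sublevel set of $f$ is not convex, there are an improving field, an orbit arc $\gamma$ and $\delta>0$ such that no run, under any decomposition, $\delta$-follows $\gamma$.*

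*Proof* *Step 1: a non-convex plane section.* Sublevel sets at levels close to $f(o)$ are convex, by nondegeneracy. Let $a_0>f(o)$ be the infimum of the levels whose sublevel sets are not convex. The set $\{f\le a_0\}$ is the closure of $\{f<a_0\}$, so it is convex. Hence $\langle\nabla f(x),x-o\rangle>0$ on $\{f=a_0\}$, and by compactness on all nearby levels. Choose such a level $a$ for which $\{f\le a\}$ is not convex. Each ray from $o$ crosses $\{f=a\}$ exactly once, transversally.

Take a plane through $o$ and through two points that violate convexity. It cuts $\{f=a\}$ in a smooth closed curve $\Gamma$, which bounds a non-convex star-shaped region.

Let $Z$ be the set of points of $\Gamma$ whose tangent line has a point of $\Gamma$ strictly on its outer side. This set is open. It is non-empty, since otherwise the region would be the intersection of its tangent half-planes. The curvature cannot vanish on all of $Z$: a component of $Z$ would then be an open segment, and its endpoints would also belong to $Z$.

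Choose $P\in Z$ with nonzero curvature. Parametrize $\Gamma$ periodically by arc length as $\zeta(\theta)$, with length $\ell$ and $\zeta(0)=\zeta(\ell)=P$. Let $\mathbf n$ be the inner unit normal in the plane, so that $\zeta''=\varkappa\mathbf n$ and $\mathbf n'=-\varkappa\zeta'$.

*Step 2: the arcs.* The path $\sigma(t)=\zeta(\ell t^2)$, $t\in[-1,1]$, goes once around $\Gamma$ and then retraces its way. For large $j$, let $\gamma_j(t)$ be the point on the ray from $o$ through $\sigma(t)$ at which $f=a-(t+1)/j$. Then $\gamma_j$ is smooth near $[-1,1]$, and $\gamma_j\to\sigma$ uniformly. It is an orbit of the field
$$x\mapsto\dot\gamma_j\big(j(a-f(x))-1\big),$$
which is improving near the arc.

Suppose that the theorem is false. Then for each large $j$ some run, under some decomposition, $j^{-2}$-follows $\gamma_j$.

*Step 3: a limit measure.* The constraint in (1) is redundant for this group, because outside $\Omega(x^k)$ the objective exceeds $f(x^k)$. As $q(x^{l-1},\cdot)$ is $\beta$-Lipschitz, minimality of $x^l$ gives
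$$\|\nabla g(x^l)-\nabla h(x^{l-1})\|\le\bar c\beta^2\|x^l-x^{l-1}\|.$$
In particular the steps are nonzero. In the notation of Lemma 1, we get $b_l=-\nabla f(x^l)+O(j^{-2})$, uniformly over decompositions. The times $-1=t_0<\dots<t_{N-1}\le1$ leave gaps of size $O(1/j)$ in $[-1,1]$.

Along a subsequence, the uniform probability measures on $\{t_1,\dots,t_{N-1}\}$ converge weakly to a probability measure $\nu$ on $[-1,1]$. Put
$$L_\tau(x)=\langle-\nabla f(\sigma(\tau)),x-\sigma(\tau)\rangle.$$
Divide the inequalities of Lemma 1 by $N-1$ and pass to the limit. This gives
$$\int_{[s,t]}L_\tau(\sigma(t))\,d\nu(\tau)\ \ge\ 0\ \ge\ \int_{[s,t]}L_\tau(\sigma(s))\,d\nu(\tau)\tag{9}$$
whenever $s<t$ and each of $s,t$ is an endpoint of $[-1,1]$ or is not an atom of $\nu$.

*Step 4: no such measure exists.* Since $\sigma(-t)=\sigma(t)$, the integrals in (9) vanish for $s=-t$. Weight $\nu$ by the positive length of the planar component of $\nabla f(\sigma(\tau))$, and let $\bar\nu$ be the image of this measure under $\tau\mapsto\ell\tau^2$. Put $V(\theta)=\int_{[0,\theta]}\mathbf n\,d\bar\nu$. For all but countably many $\theta\in[0,\ell]$, Fubini's theorem gives
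$$0=\int_{[0,\theta]}\langle\mathbf n(\eta),\zeta(\theta)-\zeta(\eta)\rangle\,d\bar\nu(\eta)=\int_0^\theta\langle V(\eta),\zeta'(\eta)\rangle\,d\eta.$$
Thus $\langle V,\zeta'\rangle=0$ almost everywhere. The product rule for functions of bounded variation yields
$$d\langle V,\mathbf n\rangle=d\bar\nu-\varkappa\langle V,\zeta'\rangle\,d\theta=d\bar\nu,\qquad 0=d\langle V,\zeta'\rangle=\varkappa\langle V,\mathbf n\rangle\,d\theta.$$
Hence $\varkappa(\theta)\,\bar\nu([0,\theta])=0$ almost everywhere. Since $\varkappa\ne0$ near $\ell$, we get $\bar\nu([0,\ell))=0$. So $\nu$ is supported on $\{-1,1\}$, where $\sigma=P$.

Choose $t$ with $\sigma(t)$ strictly on the outer side of the tangent line at $P$. The first inequality in (9), on $[-1,t]$, gives $\nu(\{-1\})=0$. Next choose $s$ with $\sigma(s)$ strictly on the inner side. The second inequality, on $[s,1]$, gives $\nu(\{1\})=0$. This contradicts $\nu([-1,1])=1$. □

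## 6 The "group dynamic" problem

In the model of [2, Section 6], producer $i$ has revenue $-g_i$, cost $-h_i$ and profit $-f_i$. The producers know their costs only locally, and each can block a move that lowers his profit. A rebooking enters the same concave term as a revenue and as a cost of one producer. Every profit, every weight and every right to block stays as it was.

Theorems 1 and 2 show that, under Condition 2, this entry lets any positively weighted producer impose an improving procedure of his choice, to any accuracy. He needs to know $F$ and $z$, and to take $M$ large in terms of $H$, $\beta$ and $\bar c$. He does not need to know where in $\mathcal K$ the group starts, or its exact costs of moving. He can do this whatever decompositions the others have chosen. As a result, the choice of decompositions has no pure equilibrium once two efficient divisions are within reach.

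**Corollary 2** *Assume Condition 2 and $z\succ0$. Suppose that two improving fields have orbits from $x^0$, defined for all $t\ge0$, which converge to Pareto optimal points with different values $y^1\ne y^2$ of $F$. Then, for every decomposition and every run from $x^0$, some producer has a rebooking after which every run from $x^0$ gives him a strictly larger final profit.*

*Proof* The limit $y=\lim_kF(x^k)$ belongs to $F(\mathcal D)$, since $\Omega(x^0)$ is compact. If $y\preceq y^1$ and $y\preceq y^2$, Pareto optimality would give $y^1=y=y^2$. Hence $y_i>y_i^l$ for some $i$ and $l$. Let producer $i$ apply Theorem 2 with $\mathcal K=\{x^0\}$ and $\epsilon=y_i-y_i^l$. □

## 7 Examples

In both examples $\mathcal D=\mathbb R^n$.

**Problem 1** Consider the third test problem of [2], with the weights $z=(1,2)$ used there:
$$F(x_1,x_2)=\big(x_1x_2,\ \tfrac12(x_1-x_2)^2\big).$$
In the coordinates $a=(x_1-x_2)/2$ and $b=(x_1+x_2)/2$,
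$$f_1=b^2-a^2,\qquad f_2=2a^2,\qquad f=3a^2+b^2.$$
So Condition 2 holds although $f_1$ is not convex. Since $f_1+f_2/2=b^2$, the points with $b=0$ are Pareto optimal, and producer 1 can gain at most $b_0^2$ from the start $(a_0,b_0)$.

For $s\in(0,1)$, consider the field
$$\dot a=-(1-s)b^2/a,\qquad\dot b=-b$$
on $\mathcal O=\{0<|b|<a\}$. Along its orbits $\dot f_1=-2sb^2$ and $\dot f_2=-4(1-s)b^2$, so it is improving. The orbits stay in $\mathcal O$, converge to points with $b=0$, and give producer 1 the gain $sb_0^2$.

By Theorem 2, either producer can make the share of producer 1 as close to $s$ as he wishes. One rebooking does this for all starts in a given compact subset of $\mathcal O$.

**Problem 2** Let $f_i(x)=\|x-a_i\|^2$, where $a_1,\dots,a_m$ are affinely independent and $n\ge m$. Let $\mathcal O$ be the complement of their affine hull; there $JF$ has rank $m$. Write $x=\bar x+x^\perp$, with $\bar x$ the projection onto the hull. Then
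$$F(x)=F(\bar x)+\|x^\perp\|^2(1,\dots,1),$$
and the differences $f_i-f_m$ are affine coordinates for $\bar x$. Hence $F(\mathbb R^n)$ is a convex solid paraboloid, and $\mathcal O$ is the preimage of its interior.

Fix any bargaining powers $\theta_i>0$. For $x\in\mathcal O$, let $S(x)$ be the weighted Nash bargaining solution (cf. [13]), that is, the maximizer over $y$ of
$$\sum_i\theta_i\log\big(f_i(x)-f_i(y)\big).$$
It is Pareto optimal, and it depends smoothly on $F(x)$ by the implicit function theorem. Its first-order condition is preserved when $F(x)$ moves along the segment towards $F(S(x))$.

Using the pseudoinverse, define
$$X(x)=JF(x)^\dagger\big(F(S(x))-F(x)\big).$$
This field is improving. Along its orbits $F$ runs through that segment, which stays in the interior of $F(\mathbb R^n)$ before its endpoint. So the orbits exist for all $t\ge0$, and by strict convexity they converge to $S(x)$.

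By Theorem 2, one rebooking makes Algorithm 1 return the Nash payoffs for the powers $\theta$, to any accuracy and from all starts in a given compact subset of $\mathcal O$. The powers need not be related to the weights $z$.

## 8 Final remarks

For smooth problems satisfying Condition 2, the decomposition alone can make the method of [2] imitate any smooth, strictly improving flow on a compact set. The freedom comes from the linearization of $H$. The methods of [3, 5] do not linearize and are unaffected by it.

The approximation makes the group very slow, since the steps have length $O(1/M)$ and $\psi$ grows exponentially in $\omega^3$. We do not know how much curvature a given accuracy requires. Our results also leave open non-smooth objectives, and the borderline between Theorems 1 and 3, where the sublevel sets are convex but their curvature vanishes somewhere.
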